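# Ground Truth Bias in Entropy-Based Cluster Validity Indices: An Exact Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An external cluster validity index (CVI) may prefer more or fewer clusters even among purely random candidates, and the direction of this preference may depend on the ground truth. Lei et al. proved that the quadratic entropy of the ground truth decides whether the Rand Index increases, decreases or stays constant in the number of clusters.

The Rand Index is equivalent to the case $\beta=2$ of the generalized variation of information $VI_\beta$. We determine the bias of $VI_\beta$ for every order $\beta>0$, every ground truth, every number of objects $N$ and every number of clusters up to $N$. The expected score changes direction at most once, and two computable numbers decide its behaviour. For $\beta<2$, which includes the Shannon case, the index can prefer both extremes. For $\beta>2$ it can have a spurious interior optimum. We locate the turning point, and we prove that the Rand Index is essentially the only additive index that never has one.

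The same analysis shows that the expected normalized mutual information of a random balanced candidate increases strictly with the number of clusters, for every nontrivial ground truth. We also give an exact test for the ground truth bias that Lei et al. observed experimentally in the Adjusted Rand Index.

**Keywords:** external cluster validity indices, ground truth bias, variation of information, normalized mutual information, generalized entropy

## 1. Introduction

Clusterings of labeled data are usually evaluated with an external CVI, which scores each candidate partition against the ground truth. When the candidates have different numbers of clusters, differences in score may come from the index itself. Lei et al. [1] call this *NC bias* (NC = number of clusters). An index has status NCinc if it prefers more clusters, NCdec if it prefers fewer, and NCneu if it is indifferent. It has *ground truth (GT) bias* if its status depends on the ground truth.

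The main theorem of [1] concerns the Rand Index (RI) and balanced candidates that are independent of the ground truth $U$. The status is NCdec, NCneu or NCinc according as the quadratic entropy $H_2(U)$ is below, equal to or above $1$. The proof writes RI in terms of $VI_2$, which is then a linear function of the entropy of the candidate. Indices that are not based on pair counting were left for future work.

A linear formula holds for every $VI_\beta$ when $N\to\infty$ with the number of clusters $c$ fixed [2]. This suggests that the same three statuses describe every order $\beta$. The next two examples show that they do not. Both are instances of Theorem 3.

### 1.1. Example 1: an index that prefers both extremes

Take five equal ground truth subsets and the Shannon variation of information. The formula for fixed $c$ predicts NCdec. Now take random candidates with $c=N/b$ clusters of size $b$. As $N\to\infty$, their expected distance from $U$ exceeds that of the all-singletons partition by $\log_2b-2E\log_2(1+X)$, where $X\sim\mathrm{Bin}(b-1,1/5)$.

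| $c$ | $N/7$ | $N/6$ | $N/5$ | $N/4$ | $N/3$ | $N/2$ | $N$ |
|---|---|---|---|---|---|---|---|
| excess (bits) | 0.835 | 0.880 | 0.906 | 0.896 | 0.818 | 0.600 | 0 |

The score worsens until $c\approx N/5$ and improves from there on.

### 1.2. Example 2: an index with a spurious optimum

Take two subsets holding $78\%$ and $22\%$ of the objects, and the index $VI_3$. The formula for fixed $c$ predicts NCinc. Draw one random balanced candidate for each $c=2,\dots,N$ and select the best. With probability tending to one, it has $(1+o(1))N/17$ clusters. The index thus singles out a cluster size of $17$, although no candidate carries any information.

Our contributions are as follows.

1. We classify the NC bias of $VI_\beta$ exactly, for all $\beta>0$, $N$ and $c$, under three models of random candidates (Theorem 1).
2. For large $N$ we reduce the classification to two entropy tests and locate the turning point with high probability (Theorems 2 and 3).
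3. We prove that the three-way classification of [1] characterizes RI among additive indices (Theorem 4).
4. We prove that normalized mutual information of order $\beta$ has NCinc bias for all ground truths exactly when $1\le\beta\le2$ (Theorem 5).
5. We extend the classification to a family of candidates that depend on the ground truth, and obtain a test for the Adjusted Rand Index (Theorem 6).

Section 2 reviews earlier work. Sections 3 and 4 give the definitions and the indices. Sections 5, 6 and 7 treat $VI_\beta$, normalized mutual information and dependent candidates. Section 8 concludes, and Appendix A contains the proofs.

## 2. Related Work

**General bias.** Expected scores for random partitions with fixed cluster sizes were computed for RI by Hubert and Arabie [3], for mutual information by Vinh et al. [4], and for generalized entropies by Romano et al. [2]. Gates and Ahn [5] treated uniformly random partitions with a given number of clusters. For the entropy-based indices these expectations are hypergeometric sums, whose monotonicity in $c$ is not determined in those papers. Romano et al. also gave the limit for fixed $c$ used in the examples above. In our terms, it gives the limiting slope at one end of a curve whose whole shape we determine.

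**NC bias.** The preference of normalized mutual information (NMI) for many clusters is well documented by experiments [4, 6] and has also been studied analytically [7, 8]. Jerdee et al. [7] point out that the usual normalization penalizes fine candidates, and so works against the bias of mutual information itself. We know of no earlier proof that the expected NMI increases at every step for every ground truth and every $N$.

**GT bias.** Milligan and Cooper [9] observed a reversal in the bias of RI, and Lei et al. [1] explained it. Gösgens et al. [10] extended the analysis to general pair-counting indices and unbalanced candidates, by replacing the number of clusters with the number of co-clustered pairs. They obtained the finite-$N$ threshold for RI, so the case $\beta=2$ of Theorem 1 is known. They also remarked that it is unclear how to formalize the direction of bias for general indices. We do this for the family $VI_\beta$. The idea of regarding $VI_\beta$ as a function of the candidate's entropy is taken from [1].

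## 3. Notation and Definitions

### 3.1. Notation

The ground truth $U=\{u_1,\dots,u_r\}$ is a fixed partition of $N$ objects, with sizes $a_i=|u_i|$ and proportions $p_i=a_i/N$. We assume that it is nontrivial, that is, $2\le r\le N-1$. A candidate $V$ has clusters $v_j$ of sizes $b_j$, and $n_{ij}=|u_i\cap v_j|$. The fraction of pairs placed together by $U$ is

$$q=\sum_i\frac{a_i(a_i-1)}{N(N-1)}\in(0,1).$$

### 3.2. Definitions

A random partition is *exchangeable* if its distribution is invariant under permutations of the objects.

**Definition 1.** We consider three models of exchangeable candidates $V_1,\dots,V_N$.

- *Balanced:* $V_c$ is uniform among partitions into $c$ clusters whose sizes differ by at most one.
- *Uniform:* $V_c$ is uniform among all partitions into exactly $c$ clusters.
- *Random labels:* each object independently receives one of $c$ equally likely labels, and unused labels are discarded.

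The theorems of [1] express independence by assuming that the contingency table factorizes exactly. This is impossible once $c>\min_i a_i$. We instead average over random candidates, as the experiments in [1] do.

**Definition 2.** Fix an index, a ground truth, a model and a range $c_1\le c\le c_2$, where $1\le c_1<c_2\le N$. The step from $c$ to $c+1$ is a *gain* if the expected score strictly improves, and a *loss* if it strictly worsens. We distinguish five statuses, of which the last two are new.

| Status | Steps in the range |
|---|---|
| NCinc | some gains and no losses |
| NCdec | some losses and no gains |
| NCneu | no gains and no losses |
| NCext (prefers the extremes) | both occur, and all losses precede all gains |
| NCint (prefers the interior) | both occur, and all gains precede all losses |

## 4. Entropy-Based External Cluster Validity Measures

The Havrda–Charvát entropy [11] of order $\beta>0$ is

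$$H_\beta(U)=\frac{1-\sum_ip_i^\beta}{1-2^{1-\beta}}.$$

Its limit at $\beta=1$ is the Shannon entropy in bits. The joint entropy $H_\beta(U,V)$ is the entropy of the partition into the nonempty sets $u_i\cap v_j$. The variation of information [12, 13] and the mutual information of order $\beta$ are

$$VI_\beta=2H_\beta(U,V)-H_\beta(U)-H_\beta(V),\qquad MI_\beta=H_\beta(U)+H_\beta(V)-H_\beta(U,V).$$

Smaller values of $VI_\beta$ and larger values of $MI_\beta$ are better. At $\beta=2$,

$$VI_2=2\Big(1-\frac1N\Big)(1-RI),\qquad H_2(U)=2\Big(1-\frac1N\Big)(1-q).\tag{1}$$

Normalized mutual information is

$$NMI_\beta=\frac{MI_\beta}{M(H_\beta(U),H_\beta(V))}.$$

Here $M$ is any function on $(0,\infty)^2$ that is positive, nondecreasing in each argument and homogeneous of degree one. Examples are the minimum, the maximum, and the arithmetic and geometric means.

An *additive index* is a dissimilarity of the form

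$$D_\phi(U,V)=\sum_i\phi(a_i)+\sum_j\phi(b_j)-2\sum_{i,j}\phi(n_{ij}),$$

where $\phi(0)=0$ and $\phi(n)/n$ is strictly increasing on the positive integers. Every $VI_\beta$ is additive up to a positive factor that depends only on $N$ and $\beta$.

## 5. Bias Due to Ground Truth for the Variation of Information

We first express the expected entropies through one sequence attached to the ground truth. We then show that this sequence is monotone and derive the classification.

### 5.1. Generalized Entropy and Subsamples of the Ground Truth

Let $\psi(n)=\int_1^nt^{\beta-2}\,dt$. For $n\ge2$ put

$$w(n)=\psi(n)-\psi(n-1)>0,\qquad h(n)=n(n-1)w(n),$$

and let $h(0)=h(1)=0$. Then

$$H_\beta(V)=\lambda\Big(\psi(N)-\frac1N\sum_jb_j\psi(b_j)\Big),\qquad \lambda=\frac{(\beta-1)N^{1-\beta}}{1-2^{1-\beta}}>0,\tag{2}$$

with $\lambda=1/\ln2$ at $\beta=1$.

Let $Z_{i,n}$ be the number of members of $u_i$ in a uniformly random set of $n$ objects. Define

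$$s_n=\frac1{h(n)}\sum_iE\,h(Z_{i,n}),\qquad 2\le n\le N.\tag{3}$$

The first term is $s_2=q$ for every $\beta$. The last term is

$$s_N=\tau_\beta:=\frac1{h(N)}\sum_ih(a_i).$$

**Lemma 1.** *Let $V$ be exchangeable, and let $B$ be the size of the cluster containing a given object. Then*

$$E\,H_\beta(V)=\lambda\Big(\psi(N)-\sum_{n=2}^Nw(n)P(B\ge n)\Big),$$

$$E\,H_\beta(U,V)=\lambda\Big(\psi(N)-\sum_{n=2}^Ns_n\,w(n)P(B\ge n)\Big).$$

The next lemma is the main step. Its proof removes one object from the subsample and reduces the claim to an inequality that does not involve $U$. That inequality concerns an exponential sum in $\beta$, all of whose real zeros can be identified.

**Lemma 2.** *The sequence $s_2,\dots,s_N$ is strictly increasing if $0<\beta<2$, constant if $\beta=2$, and strictly decreasing if $\beta>2$. Moreover, $\tau_\beta<\sum_ip_i^\beta$ for all $\beta>0$.*

We also need to know which cluster sizes are affected when $c$ grows by one. Let $B_c$ be the size of the cluster of $V_c$ containing a given object, and put

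$$\omega_c(n)=P(B_c\ge n)-P(B_{c+1}\ge n),\qquad 1\le c\le N-1,\quad 2\le n\le N.$$

**Lemma 3.** *In each of the three models, $\omega_c$ is nonnegative and not identically zero. For $c\le N-2$ and $n<n'$,*

$$\omega_c(n)\,\omega_{c+1}(n')\le\omega_c(n')\,\omega_{c+1}(n).\tag{4}$$

### 5.2. GT Bias of $VI_\beta$

#### 5.2.1. General Case of GT Bias

Write $x_c=E\,H_\beta(V_c)$ and $y_c=E\,H_\beta(U,V_c)$. Lemmas 1 and 3 give $x_{c+1}>x_c$, so we may define the slopes

$$\sigma_c=\frac{y_{c+1}-y_c}{x_{c+1}-x_c}.$$

They determine the bias, because

$$E\,VI_\beta(U,V_{c+1})-E\,VI_\beta(U,V_c)=(2\sigma_c-1)(x_{c+1}-x_c).\tag{5}$$

**Theorem 1.** *Let $\beta>0$, let $U$ be any nontrivial ground truth, and let the candidates follow any of the three models. Then*

$$\begin{aligned}
&\tau_\beta\ge\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{N-1}\ge q&&\text{if }\beta<2,\\
&\sigma_1=\sigma_2=\dots=\sigma_{N-1}=q&&\text{if }\beta=2,\\
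&\tau_\beta\le\sigma_1\le\sigma_2\le\dots\le\sigma_{N-1}\le q&&\text{if }\beta>2.
\end{aligned}$$

*On any range $c_1\le c\le c_2$, the status of $VI_\beta$ is decided by the end slopes $\sigma'=\sigma_{c_1}$ and $\sigma''=\sigma_{c_2-1}$:*

1. *if both equal $\frac12$, it is NCneu;*
2. *if both are at least $\frac12$ and one is larger, it is NCdec;*
3. *if both are at most $\frac12$ and one is smaller, it is NCinc;*
4. *if $\sigma'>\frac12>\sigma''$, it is NCext, which requires $\beta<2$;*
5. *if $\sigma'<\frac12<\sigma''$, it is NCint, which requires $\beta>2$.*

Thus the straight line found in [1] for $\beta=2$ becomes a concave curve for $\beta<2$ and a convex curve for $\beta>2$. For balanced candidates, each end slope can be computed from $O(N)$ hypergeometric terms.

On the full range, the quadratic entropy gives an exact test for every order.

**Corollary 1.** *Let $N\ge5$, and take balanced or uniform candidates on the range $2\le c\le N$.*

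1. *If $\beta<2$, then $VI_\beta$ is NCdec if and only if $H_2(U)\le1-1/N$. Otherwise it is NCinc if $\sigma_2\le\frac12$, and NCext if $\sigma_2>\frac12$.*
2. *If $\beta>2$, then $VI_\beta$ is NCinc if and only if $H_2(U)\ge1-1/N$. Otherwise it is NCdec if $\sigma_2\ge\frac12$, and NCint if $\sigma_2<\frac12$.*

*In particular, NCneu occurs only for $\beta=2$.*

The next corollary allows arbitrary cluster sizes, such as the levels of a randomly permuted hierarchy.

**Corollary 2.** *Let $V$ and $V'$ be exchangeable, with $V'$ a strict refinement of $V$. If $q$ and $\tau_\beta$ both exceed $\frac12$, then $E\,VI_\beta(U,V')>E\,VI_\beta(U,V)$. If both are below $\frac12$, the inequality is reversed.*

For the next two theorems, fix $r\ge2$ and let $N\to\infty$ with $p_i\to\pi_i>0$. Put $Q_\beta=\sum_i\pi_i^\beta$, and take balanced candidates on the range $2\le c\le N$.

**Theorem 2.** *For all sufficiently large $N$, the status of $VI_\beta$ is as follows.*

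| | $Q_\beta>\frac12$ | $Q_\beta<\frac12$ |
|---|---|---|
| $Q_2>\frac12$ | NCdec | NCint |
| $Q_2<\frac12$ | NCext | NCinc |

The rows are the test of [1], which compares $H_2$ with $1$. For $\beta>1$, the columns compare $H_\beta$ with $1/(2-2^{2-\beta})$. The two tests coincide at $\beta=2$. For $\beta\le1$, only the first column occurs.

Let $s_n^\infty$ be given by (3) with $Z_{i,n}\sim\mathrm{Bin}(n,\pi_i)$. This sequence moves monotonically from $Q_2$ to $Q_\beta$. The place where it crosses $\frac12$ gives the turning point, even for the scores of a single draw of candidates.

**Theorem 3.** *Suppose that $Q_2$ and $Q_\beta$ lie strictly on opposite sides of $\frac12$, and that no $s_n^\infty$ equals $\frac12$. Let $b^*$ be the largest $n$ for which $s_n^\infty$ is on the same side as $Q_2$. Draw balanced candidates $V_2,\dots,V_N$ with any joint distribution. Let $\hat c$ minimize $VI_\beta(U,V_c)$ if $\beta>2$, and maximize it if $\beta<2$.*

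*There is a constant $C=C(\beta,\pi)$ such that, for all large $N$, with probability at least $1-2/N$,*

$$\Big|\hat c-\frac N{b^*}\Big|\le C\sqrt{N\ln N}.$$

In Example 1, $s_5^\infty\approx0.484$ and $s_6^\infty\approx0.549$, so $b^*=5$. For $\beta=3$ we have $2h(z)=3z(z-1)+2z(z-1)(z-2)$, and hence

$$s_n^\infty=\frac{3Q_2+2(n-2)Q_3}{2n-1}.$$

Example 2 has $Q_2=0.6568$ and $Q_3=0.4852$. This gives $s_{17}^\infty>\frac12>s_{18}^\infty$, so $b^*=17$.

Turning points also occur for additive indices outside the family $VI_\beta$.

**Theorem 4.** *Let $D_\phi$ be an additive index, and take balanced candidates. The sequence $E\,D_\phi(U,V_c)$, $2\le c\le N$, is monotone for every $N$ and every nontrivial $U$ if and only if $\phi(n)=A_2n^2+A_1n$ with $A_2>0$. In that case $D_\phi=A_2N(N-1)(1-RI)$.*

#### 5.2.2. GT1 Bias and GT2 Bias

Lei et al. study two special families of ground truths. In the first (GT1), the subsets are equal and their number varies. In the second (GT2), the size of one subset varies and the others are equal. We continue with balanced candidates on the range $2\le c\le N$.

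**Corollary 3.** *Let $U$ have $r$ equal subsets. If $r^{\beta-1}\ge2$, then $VI_\beta$ is NCinc for every $N$. If $r^{\beta-1}<2$, it is NCext for all large $N$.*

For $\beta>1$, the critical number of subsets is therefore $2^{1/(\beta-1)}$. At $\beta=r=2$ we have $q=\frac12-\frac1{2(N-1)}$, so the neutrality found in [1] is the limit of a weak NCinc bias.

**Corollary 4.** *Fix $r\ge3$. Let $\pi_1=p\in[1/r,1)$ and $\pi_2=\dots=\pi_r$. Let $p_\beta^*$ be the infimum of those $p\in[1/r,1)$ for which*

$$p^\beta+(r-1)^{1-\beta}(1-p)^\beta>\tfrac12.$$

*For large $N$, $VI_\beta$ is NCinc if $p$ is below both $p_2^*$ and $p_\beta^*$, and NCdec if $p$ is above both. If $p$ is strictly between them, it is NCext for $\beta<2$ and NCint for $\beta>2$.*

Here $p_2^*=\big(2+\sqrt{2(r-1)(r-2)}\big)/(2r)$ is the threshold of [1].

## 6. Bias of Normalized Mutual Information

The numerator and the denominator of NMI can both grow with $c$. Theorem 1 shows that, for $1\le\beta\le2$, the expected numerator grows at least in proportion to the candidate's entropy.

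**Theorem 5.** *Take balanced candidates on the range $2\le c\le N$.*

1. *If $1\le\beta<2$, then $E\,NMI_\beta(U,V_c)$ is strictly increasing in $c$, for every $N$, every nontrivial $U$ and every normalization $M$.*
2. *If $\beta=2$, it is nondecreasing, and it is strictly increasing when $M$ is the arithmetic mean.*
3. *If $0<\beta<1$ or $\beta>2$, and $M$ is the arithmetic mean, there is a ground truth for which it strictly decreases at some step.*

In particular, for balanced candidates the usual Shannon NMI always has NCinc bias, and so has no GT bias.

## 7. GT Bias for Dependent Candidates and the Adjusted Rand Index

Let $V^\circ$ be any fixed partition, which may depend on $U$ in any way. Choose one or more of its clusters, all of the same size $L\ge2$. For $1\le c\le L$, form $V_c$ by splitting each chosen cluster into $c$ parts according to one of the three models, and leaving the other clusters untouched. Let $\bar q$ and $\bar\tau_\beta$ be the averages of $q$ and $\tau_\beta$ over the restrictions of $U$ to the chosen clusters.

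Among all $\binom N2$ pairs, let $\rho_0$ be the fraction that lie within an untouched cluster. Let $\theta_0$ be the fraction that lie both within an untouched cluster and within a subset of $U$. Put

$$\Delta=q(\bar q-q)-(1-2q)(\theta_0-\bar q\rho_0).$$

**Theorem 6.** *For these candidates:*

1. *Theorem 1 holds for $\sigma_1,\dots,\sigma_{L-1}$, with $\bar q$ and $\bar\tau_\beta$ in place of $q$ and $\tau_\beta$.*
2. *For balanced splitting, the Adjusted Rand Index (ARI) is NCinc if $\Delta<0$, NCneu if $\Delta=0$, and NCdec if $\Delta>0$.*

In Section 7 of [1], the candidates copy the first ground truth subset and split the remaining objects at random. Two ground truths gave opposite trends for ARI, and the explanation was left open. The table evaluates $\Delta$ at the nominal proportions of that experiment, omitting terms of order $1/N$. In both cases $\rho_0=\theta_0=0.04$.

| Proportions | $q$ | $\bar q$ | $\Delta$ | Predicted | Observed in [1] |
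|---|---|---|---|---|---|
| $0.2$, $0.16$, three of $0.64/3$ | 0.2021 | 0.2533 | $-0.0074$ | NCinc | NCinc |
| $0.2$, $0.4$, three of $0.4/3$ | 0.2533 | 0.3333 | $+0.0071$ | NCdec | NCdec |

## 8. Conclusions

For every ground truth and sample size, the expected value of $VI_\beta$ is a concave, linear or convex function of the expected candidate entropy, according as $\beta$ is below, equal to or above $2$. The index therefore has one of five bias statuses, and two slopes decide which. The three statuses of [1] suffice for the Rand Index and for no inequivalent additive index. The same curvature proves that the preference of Shannon NMI for more clusters holds for every nontrivial ground truth.

The results for NMI and ARI are proved only for balanced splitting, where their denominators are deterministic. Set-matching indices and candidates produced by specific clustering algorithms remain to be studied.

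## Appendix A. Proofs

We use three classical facts.

**(F1) Descartes' rule for exponential sums** [14]. Let $t_1>\dots>t_k>0$, and let $d_1,\dots,d_k$ be real and not all zero. The number of real zeros of $\alpha\mapsto\sum_jd_jt_j^\alpha$, counted with multiplicity, is at most the number of sign changes in $d_1,\dots,d_k$.

**(F2) Total nonnegativity.** A matrix is totally nonnegative if all its minors are nonnegative. This property is preserved by products and by positive scalings of rows and columns. It holds for Vandermonde matrices with increasing nonnegative nodes and for the triangular matrix $(\mathbf 1\{m\ge k\})$ [15]. It also holds for the matrix of Stirling numbers of the second kind [16].

**(F3) Concentration for permutations** [17, 18]. Suppose a function $f$ of a uniformly random permutation of $N$ objects changes by at most $\ell$ under any transposition. Then $P(|f-Ef|>t)\le2\exp(-t^2/(2N\ell^2))$.

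**Proof of Lemma 1.** Put $\phi(n)=n\psi(n)$ and $\phi(0)=0$. Order the objects uniformly at random. Let $X_n$ count the objects among the first $n$ that lie in the same subset of $U$ as the first object, including that object. Conditioning on the set of the first $n$ objects gives

$$g(n):=E\,\psi(X_n)=\frac1n\sum_iE\,\phi(Z_{i,n}),\qquad g(1)=0.$$

The difference $\psi(X_n)-\psi(X_{n-1})$ equals $w(X_n)$ if the first and $n$th objects share a subset, and is zero otherwise. Given the set of the first $n$ objects, both lie in $u_i$ with probability $Z_{i,n}(Z_{i,n}-1)/(n(n-1))$. Hence

$$g(n)-g(n-1)=\frac{\sum_iE\,h(Z_{i,n})}{n(n-1)}=s_nw(n).$$

Given the cluster sizes, $V$ is distributed as a fixed partition with those sizes under a uniform permutation. Each of its clusters is then a uniform set of its size. Therefore

$$\begin{aligned}
\frac1NE\sum_j\phi(b_j)&=E\,\psi(B)=\sum_{n=2}^Nw(n)P(B\ge n),\\
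\frac1NE\sum_{i,j}\phi(n_{ij})&=E\,g(B)=\sum_{n=2}^Ns_nw(n)P(B\ge n).
\end{aligned}\tag{6}$$

Now apply (2) to $V$ and to the joint partition. Note that (6) holds for any strictly increasing $\psi$ with $\psi(1)=0$. ∎

**Proof of Lemma 2.** *Step 1: removing one object.* For $z\ge2$ define

$$e(z)=z\Big(1-\frac{h(z-1)}{h(z)}\Big).$$

Let $n\ge3$. Removing a random member of a uniform $n$-set gives a uniform $(n-1)$-set. If $Z_{i,n}=z$, the count drops by one with probability $z/n$. So for $z\ge2$,

$$E\big[h(Z_{i,n-1})\mid Z_{i,n}=z\big]=h(z)\Big(1-\frac{e(z)}n\Big),$$

and the conditional expectation is zero for $z\le1$. Also $h(n-1)=h(n)(1-e(n)/n)$. It follows that

$$s_n-s_{n-1}=\frac1{n\,h(n-1)}\sum_i\sum_{z=2}^{n-1}P(Z_{i,n}=z)\,h(z)\big(e(z)-e(n)\big).\tag{7}$$

Some subset has $2\le a_i\le N-1$. With positive probability, the sample contains at least two objects inside it and at least one outside it. So at least one probability in (7) is positive. It remains to show that $e(z+1)-e(z)$ has the sign of $\beta-2$ for every $z\ge2$.

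*Step 2: monotonicity of $e$.* We have $e(2)=2$, and for $z\ge3$,

$$e(z)=z-(z-2)\frac{w(z-1)}{w(z)}.$$

Thus $e(3)-e(2)=1-w(2)/w(3)$. This has the sign of $\beta-2$, because $w(n)=\int_{n-1}^nt^{\beta-2}dt$.

Fix an integer $z\ge3$ and let $\alpha=\beta-1$ range over all real numbers. Each $w(n)$ is positive and analytic in $\alpha$, and $\alpha w(n)=n^\alpha-(n-1)^\alpha$. Define

$$\begin{aligned}
R(\alpha)&=\alpha^2w(z)w(z+1)\big(e(z+1)-e(z)\big)\\
&=\alpha^2\big[w(z)w(z+1)-(z-1)w(z)^2+(z-2)w(z-1)w(z+1)\big].
\end{aligned}$$

Expanding the products gives

$$\begin{aligned}
R(\alpha)={}&(z^2+z)^\alpha-z\,(z^2)^\alpha+(z-3)(z^2-1)^\alpha+(z+1)(z^2-z)^\alpha\\
&-(z-2)(z^2-z-2)^\alpha-(z-1)(z^2-2z+1)^\alpha+(z-2)(z^2-2z)^\alpha.
\end{aligned}$$

For $z\ge4$, the bases are strictly decreasing and the coefficients have signs $+,-,+,+,-,-,+$. For $z=3$, the sum is $12^\alpha-3\cdot9^\alpha+4\cdot6^\alpha-3\cdot4^\alpha+3^\alpha$. In both cases there are four sign changes. By (F1), $R$ has at most four real zeros, counted with multiplicity.

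We can exhibit four.

- The factor $\alpha^2$ gives a zero of order at least two at $\alpha=0$.
- At $\alpha=1$ we have $w\equiv1$, so $e(z)=e(z+1)=2$.
- At $\alpha=-1$ we have $h(n)=1$ for all $n\ge2$, so $e(z)=e(z+1)=0$.

Hence the zeros at $\pm1$ are simple, the zero at $0$ is exactly double, and there are no others. Since $R$ is positive for large $\alpha$, the analytic function $R(\alpha)/\alpha^2$ is positive on $(1,\infty)$ and negative on all of $(-1,1)$, including $\alpha=0$. This is the required sign for every $\beta>0$.

*Step 3: the bound on $\tau_\beta$.* Let $f(y)=(y^\beta-y)/(\beta-1)$, with $f(y)=y\ln y$ at $\beta=1$. This function is strictly convex on $[0,1]$, and $f(0)=f(1)=0$ and $f'(1)=1$. For $z\ge1$,

$$\gamma(z):=\frac{h(z)}{z^\beta}=\frac{f(1)-f(1-1/z)}{1/z}.\tag{8}$$

So $\gamma$ increases strictly from $\gamma(1)=0$ to the limit $1$. Since every $a_i<N$,

$$\tau_\beta=\sum_ip_i^\beta\,\frac{\gamma(a_i)}{\gamma(N)}<\sum_ip_i^\beta.\qquad∎$$

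**Proof of Lemma 3.** *Balanced model.* If $n-1\le N/c\le n$, then exactly $N-c(n-1)$ clusters have size $n$, and the others have size $n-1$. Hence, for all $c$,

$$P(B_c\ge n)=F_n(c/N),\qquad F_n(u)=\min\big\{1,\max\{0,\;n-n(n-1)u\}\big\}.\tag{9}$$

The function $F_n$ falls linearly from $1$ to $0$ on $[1/n,1/(n-1)]$ and is constant elsewhere. Therefore $\omega_c\ge0$, and

$$\omega_c(n)>0\iff(c,c+1)\cap\Big(\frac Nn,\frac N{n-1}\Big)\ne\varnothing.\tag{10}$$

For each $c\le N-1$ this holds for some $n$. If the left side of (4) were positive, we would have $N/n<c+1<N/(n'-1)\le N/n$. So it is zero, and (4) holds.

*The other two models.* Let $K(c,m)=P(B_c=N-m)$ for $1\le c\le N$ and $0\le m\le N-1$. Write $S(\cdot,\cdot)$ for the Stirling numbers of the second kind. In the uniform and random-label models, respectively,

$$K(c,m)=\binom{N-1}m\frac{S(m,c-1)}{S(N,c)}\qquad\text{and}\qquad K(c,m)=\binom{N-1}m\frac{(c-1)^m}{c^{N-1}},$$

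where $S(0,0)=0^0=1$. By (F2), $K$ is totally nonnegative, and so is the matrix $T(c,k)=\sum_{m\ge k}K(c,m)$.

We have $T(c,0)=1$ and $\omega_c(n)=T(c+1,k_n)-T(c,k_n)$, where $k_n=N-n+1$. The minor of $T$ on rows $c,c+1$ and columns $0,k_n$ equals $\omega_c(n)$, which is therefore nonnegative. Subtracting consecutive rows shows that the minor on rows $c,c+1,c+2$ and columns $0<k_{n'}<k_n$ equals

$$\omega_c(n')\omega_{c+1}(n)-\omega_c(n)\omega_{c+1}(n').$$

This proves (4).

Finally, $B_c$ and $B_{c+1}$ have different distributions, so $\omega_c\not\equiv0$. Indeed, the largest value of $B_c$ is $N-c+1$ in the uniform model, and its mean is $1+(N-1)/c$ for random labels. ∎

**Proof of Theorem 1.** Put $W_c=\sum_nw(n)\omega_c(n)>0$. By Lemma 1,

$$\sigma_c=\frac1{W_c}\sum_{n=2}^Nw(n)\omega_c(n)\,s_n.\tag{11}$$

So $\sigma_c$ is a weighted average of the $s_n$. By Lemma 2, it lies between $s_2=q$ and $s_N=\tau_\beta$. Next,

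$$W_cW_{c+1}(\sigma_c-\sigma_{c+1})=\sum_{n<n'}w(n)w(n')(s_{n'}-s_n)\big[\omega_c(n')\omega_{c+1}(n)-\omega_c(n)\omega_{c+1}(n')\big].\tag{12}$$

Each bracket is nonnegative by Lemma 3, and $s_{n'}-s_n$ has the sign of $2-\beta$ by Lemma 2. This proves the three chains.

By (5), the step from $c$ to $c+1$ is a loss if $\sigma_c>\frac12$ and a gain if $\sigma_c<\frac12$. The five cases now follow from the monotonicity of $\sigma_c$. ∎

**Proof of Corollary 1.** In both models, $V_{N-1}$ consists of one pair and singletons, and $V_N$ consists of singletons. So $\omega_{N-1}$ is supported on $n=2$, and $\sigma_{N-1}=q$.

Also, $\omega_2(n)>0$ for some $n\ge3$. In the balanced model this follows from (10) and $N/2>2$. In the uniform model it holds for $n=N-1$. Lemma 2 and (11) then give $\sigma_2>q$ for $\beta<2$ and $\sigma_2<q$ for $\beta>2$.

By (1), $q-\frac12$ has the sign of $1-1/N-H_2(U)$. Apply Theorem 1 with $\sigma'=\sigma_2$ and $\sigma''=q$. ∎

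**Proof of Corollary 2.** Let $B$ and $B'$ be the sizes of the clusters of $V$ and $V'$ containing a uniformly chosen object. Then $B'\le B$, and the inequality is strict with positive probability. So $\omega(n)=P(B\ge n)-P(B'\ge n)$ is nonnegative and not identically zero. By Lemma 1,

$$E\,VI_\beta(U,V')-E\,VI_\beta(U,V)=\lambda\sum_nw(n)\omega(n)(2s_n-1).$$

By Lemma 2, every $s_n$ lies between $q$ and $\tau_\beta$. ∎

**Proof of Theorem 2.** Suppose $n\to\infty$ with $n\le N$. The ratio $Z_{i,n}/n$ has mean $p_i$ and variance at most $1/(4n)$, so it tends to $\pi_i$ in probability. By (8), $h(Z_{i,n})/h(n)$ lies in $[0,1]$ and tends to $\pi_i^\beta$ in probability. Hence $s_n\to Q_\beta$.

By (10) and (11), $\sigma_c$ averages only terms with $n>N/(c+1)$. Therefore

$$\sigma_c\to Q_\beta\quad\text{for each fixed }c.\tag{13}$$

At the other end, $\sigma_{N-1}=q\to Q_2$. The table follows from Theorem 1. ∎

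**Proof of Theorem 3.** Constants in this proof depend only on $\beta$ and $\pi$.

*Step 1: the expected score.* For fixed $n$, the hypergeometric distribution tends to the binomial, so $s_n\to s_n^\infty$. The sequence $s_n^\infty$ is therefore monotone and starts at $Q_2$. It tends to $Q_\beta$ by the argument used for Theorem 2. Thus $b^*$ is finite and at least $2$.

Let $\varepsilon=1$ if $\beta>2$, and $\varepsilon=-1$ if $\beta<2$. Convergence at $n=b^*$ and $n=b^*+1$, together with Lemma 2, gives a constant $\delta>0$ such that, for large $N$,

$$\varepsilon(1-2s_n)\le-\delta\quad(2\le n\le b^*),\qquad\varepsilon(1-2s_n)\ge\delta\quad(b^*<n\le N).$$

With $\phi(n)=n\psi(n)$, let

$$d_c=\frac1N\Big(\sum_j\phi(b_j)-2\sum_{i,j}\phi(n_{ij})\Big),$$

computed for $V_c$. By (2), $VI_\beta(U,V_c)-\lambda d_c$ does not depend on $c$. So $\hat c$ minimizes $\varepsilon d_c$. Define

$$\Gamma(u)=\sum_{n=2}^Nw(n)(1-2s_n)F_n(u),\qquad\Psi(u)=\sum_{n\ge2}w(n)F_n(u).$$

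By (6) and (9), $E\,d_c=\Gamma(c/N)$. The function $\Psi$ does not depend on $N$. It is continuous, piecewise linear and strictly decreasing on $(0,1]$, and $\Psi(1/b)=\psi(b)$ for positive integers $b$.

Put $u^*=1/b^*$. Then $F_n(u^*)=1$ for $n\le b^*$, and $F_n(u^*)=0$ for $n>b^*$. Comparing term by term gives

$$\varepsilon\big(\Gamma(u)-\Gamma(u^*)\big)\ge\delta\,|\Psi(u)-\Psi(u^*)|,\qquad 1/N\le u\le1.\tag{14}$$

*Step 2: fluctuations.* Let $b=\lceil N/c\rceil$. Exchanging two objects changes at most four entries $n_{ij}$, each by one, and all entries are at most $b$. We have $\phi(1)=\phi(0)$, and for $n\ge2$,

$$0\le\phi(n)-\phi(n-1)=\psi(n)+(n-1)w(n)=O(\psi(n)).$$

The last bound holds because $(n-1)w(n)=O(n^{\beta-1})$ and $n^{\beta-1}=O(\psi(n))$. Also $\psi(b)=O(1+\psi(\lfloor N/c\rfloor))$ and $\psi(\lfloor N/c\rfloor)\le\Psi(c/N)$. So a transposition changes $d_c$ by at most $\ell_c=C_1(1+\Psi(c/N))/N$.

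Apply (F3) with $t=2\ell_c\sqrt{N\ln N}$ and take a union bound over $c$. With probability at least $1-2/N$,

$$|d_c-\Gamma(c/N)|\le\eta\,\big(1+\Psi(c/N)\big)\quad\text{for all }c,\qquad\eta=2C_1\sqrt{\frac{\ln N}N}.\tag{15}$$

*Step 3: comparison.* Let $c_0=\lfloor N/b^*\rfloor$. For large $N$, only $n=b^*+1$ can contribute to $\Gamma(c_0/N)-\Gamma(u^*)$, so this difference is $O(1/N)$.

Put $G=|\Psi(\hat c/N)-\Psi(u^*)|$. On the event (15), the inequality $\varepsilon d_{\hat c}\le\varepsilon d_{c_0}$ and (14) give

$$\delta G\le\eta G+O(\eta).$$

Since $\eta\to0$, we get $G=O(\eta)$. The function $\Psi$ is strictly decreasing and has nonzero one-sided slopes at $u^*$. Hence $|\hat c/N-u^*|=O(\eta)$. ∎

**Proof of Theorem 4.** Adding a multiple of $n$ to $\phi(n)$ does not change $D_\phi$, and a positive scaling does not affect monotonicity. So we may assume that $\psi(n)=\phi(n)/n$ satisfies $\psi(1)=0$ and $\psi(2)=1$. Define $w$, $h$ and $s_n$ from this $\psi$. By (6),

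$$E\,D_\phi(U,V_{c+1})-E\,D_\phi(U,V_c)=N\sum_nw(n)\omega_c(n)(2s_n-1).\tag{16}$$

If $w\equiv1$, then $\phi(n)=n^2-n$. In this case $D_\phi$ counts the ordered pairs on which $U$ and $V$ disagree, so it equals $N(N-1)(1-RI)$. Also $s_n=q$ for all $n$, so (16) has constant sign.

Otherwise, let $m\ge3$ be the first integer with $w(m)\ne1$. For $0<p<1$, let $U$ consist of one subset of size $\lfloor pN\rfloor$ and singletons. Since $h(z)=z(z-1)$ for $z<m$, letting $N\to\infty$ gives

$$s_2\to p^2,\qquad s_m\to\frac{p^2+(w(m)-1)p^m}{w(m)}.$$

At $p=2^{-1/2}$, the second limit differs from $\frac12$ by $(1-1/w(m))(2^{-m/2}-\frac12)\ne0$. So we can choose $p$ near $2^{-1/2}$ such that the two limits lie strictly on opposite sides of $\frac12$.

For large $N$, each of the intervals $(N/2,N)$ and $(N/m,N/(m-1))$ contains an interval $[c,c+1]$ with integer $c\ge2$. By (10), the corresponding increments (16) are positive multiples of $2s_2-1$ and $2s_m-1$. They have opposite signs. ∎

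**Proof of Corollaries 3 and 4.** For $r$ equal subsets, $q<1/r\le\frac12$, and Lemma 2 gives $\tau_\beta<r^{1-\beta}$. If $r^{\beta-1}\ge2$, then every slope is below $\frac12$ by Theorem 1, and the status is NCinc. Otherwise (13) gives $\sigma_2\to r^{1-\beta}>\frac12$, while $\sigma_{N-1}=q<\frac12$. The status is then NCext for large $N$.

The expression in Corollary 4 is $Q_\beta$. For $\beta>1$ it is continuous and strictly increasing in $p$ on $[1/r,1)$, with limit $1$. For $\beta\le1$ it is at least $1$, so $p_\beta^*=1/r$. In both cases $Q_\beta<\frac12$ for $p<p_\beta^*$, and $Q_\beta>\frac12$ for $p>p_\beta^*$. Moreover, $Q_\beta-Q_2$ has the sign of $2-\beta$. Now apply Theorem 2. ∎

**Proof of Theorem 5.** Write $H=H_\beta(U)$ and $m_c=E\,MI_\beta(U,V_c)$. In the balanced model, $H_\beta(V_c)=x_c$ is deterministic. Since $m_1=x_1=0$, for $c\ge2$ we have

$$\frac{m_c}{x_c}=\sum_{k<c}\frac{x_{k+1}-x_k}{x_c}(1-\sigma_k),\qquad E\,NMI_\beta(U,V_c)=\frac{m_c/x_c}{M(H/x_c,1)}.\tag{17}$$

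The denominator $M(H/x_c,1)$ is positive and nonincreasing in $c$.

*The case $1\le\beta<2$.* Theorem 1 and Lemma 2 give $\sigma_1\le\tau_\beta<\sum_ip_i^\beta\le1$. By (10), $\omega_1(N)>0$ and $\omega_2(N)=0$. So for $c=1$, the sum (12) has a positive term with $n'=N$. Thus

$$0<1-\sigma_1<1-\sigma_2\le\dots\le1-\sigma_{N-1}.$$

The weighted average $m_c/x_c$ is therefore positive and strictly increasing. This proves part 1.

*The case $\beta=2$.* Here $m_c/x_c=1-q>0$. For the arithmetic mean, the denominator in (17) is strictly decreasing. This proves part 2.

*The case $\beta<1$.* Take two equal subsets, so that $H=1$ and $Q_\beta=2^{1-\beta}>1$. For fixed $c$, $x_c$ tends to $\xi_c=(c^{1-\beta}-1)/(2^{1-\beta}-1)$. By (13) and (17),

$$E\,NMI_\beta(U,V_c)\to\frac{2(1-Q_\beta)\,\xi_c}{1+\xi_c}.$$

This limit is strictly decreasing in $c$. So the step from $c=2$ to $c=3$ is a loss for large $N$.

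*The case $\beta>2$.* Put $t=x_N-x_{N-1}>0$. Then $m_N=H$ and $m_{N-1}=H-(1-q)t$. The last step is a loss exactly when

$$\frac H{H+x_N}<\frac{H-(1-q)t}{H+x_N-t},$$

that is, when $qH>(1-q)x_N$. Take subsets of sizes $N-1$ and $1$, so that $1-q=2/N$. Then

$$\frac{qH}{(1-q)x_N}=\frac{N-2}2\cdot\frac{1-(1-1/N)^\beta-N^{-\beta}}{1-N^{1-\beta}}\to\frac\beta2>1.$$

This completes part 3. ∎

**Proof of Theorem 6.** Suppose that $k$ clusters are chosen. Let $\bar s_n$, $2\le n\le L$, be the average of the sequences (3) for the restrictions of $U$ to these clusters. A trivial restriction has the constant sequence $0$ or $1$. By Lemma 2, $\bar s_n$ is therefore weakly monotone in the direction stated there, and it runs from $\bar q$ to $\bar\tau_\beta$.

Untouched clusters contribute terms to (2) that do not depend on $c$. Applying (6) inside each chosen cluster gives

$$x_{c+1}-x_c=\frac{\lambda kL}N\sum_nw(n)\omega_c(n),\qquad y_{c+1}-y_c=\frac{\lambda kL}N\sum_nw(n)\omega_c(n)\bar s_n,$$

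where $\omega_c$ now refers to $L$ objects. So (11) and (12) hold with $\bar s_n$ in place of $s_n$. This proves part 1.

For part 2, let $\rho$ be the fraction of pairs placed together by $V_c$, and let $\theta$ be the fraction placed together by both $U$ and $V_c$. By definition [3],

$$ARI=\frac{\theta-q\rho}{(q+\rho)/2-q\rho}.$$

The denominator is positive because $0<q<1$. For balanced splitting, $\rho$ is deterministic. It is strictly decreasing in $c$, by (1) and the strict increase of $x_c$ at $\beta=2$.

All pairs within chosen clusters stay together with the same probability, so $E\theta=\theta_0+\bar q(\rho-\rho_0)$. Hence

$$E\,ARI=\frac{(\theta_0-\bar q\rho_0)+(\bar q-q)\rho}{q/2+(\frac12-q)\rho}.$$

The derivative of this expression in $\rho$ is $\Delta/2$ divided by the square of its denominator. Since $\rho$ decreases with $c$, part 2 follows. ∎
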